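\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cI}{\mathcal I}\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\newcommand{\sn}[1]{\|#1\|_{\mathrm s}}
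\newcommand{\hn}[1]{|#1|_{\mathrm h}}
\newcommand{\lat}[1]{|#1|_{\mathrm l}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Benign Landscapes for Tensor Completion and Sensing\\ at the Multi-Rank Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n_1\times n_2\times n_3$ tensor whose Fourier slices have ranks summing to $R$ has about $(n_1+n_2)R$ degrees of freedom. We show that this count also governs the landscape of factorized recovery. For completion from individually sampled entries, we give a t-product objective whose local minima are all global and recover a $\mu$-incoherent target from $O(\mu(n_1+n_2)R\log^3N)$ entries, where $N=n_1n_2n_3$. The factor width need only exceed the tubal rank by a factor $O(\mu\log N)$. No bound involves the condition number, and the objective does not use the multi-rank. Recovery is stable under arbitrary noise, and a smoothed objective is quantitatively str-saddle. For sensing, we prove that a square-root loss with weight decay has no spurious local minima at any width from the tubal rank upward, under restricted isometry on total multi-rank $O(R)$ only.
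\end{abstract}

\section{Introduction}

Videos, hyperspectral images and tomographic volumes are three-way arrays, and they are often observed only in part. The t-product \cite{KM} supplies a low-rank model for such data. A Fourier transform along the third mode turns a tensor $\cX_\star\in\mathbb R^{n_1\times n_2\times n_3}$ into $n_3$ matrices, whose ranks $\rho_1,\dots,\rho_{n_3}$ form its multi-rank. We write
\[
r=\max_k\rho_k,\qquad R=\sum_k\rho_k
\]
for the tubal rank and the total multi-rank. Tensors of this multi-rank have $\sum_k\rho_k(n_1+n_2-\rho_k)\asymp(n_1+n_2)R$ degrees of freedom.

Large recovery problems are usually solved by local search over a factorization $\cU*\cV^*$. Agyei-Kodie, Huang, Li and Liang \cite{AHLL} analyze the balanced least-squares objective
\begin{equation}\label{eq:bal}
\tfrac12\|\cM(\cU*\cV^*-\cX_\star)\|_2^2+\tfrac18\|\cU^**\cU-\cV^**\cV\|_F^2
\end{equation}
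at width $r$. They prove that it has no spurious local minima when $\cM$ is nearly isometric on all tensors of tubal rank $2r$, a condition called t-RIP. They also show that the multi-rank determines the geometry near the solutions, because every frequency with $\rho_k<r$ is overparameterized.

\medskip\noindent{\bf A motivating example.}
Take $n_1=n_2=b^2$ and $n_3=b$. Let the zero frequency have rank $b$ and all other frequencies rank one. The target has order $b^3$ degrees of freedom, whereas t-RIP needs order $b^4$ measurements.

A better analysis of \eqref{eq:bal} cannot close this gap. Fix conjugate-symmetric subspaces of $\mathbb C^{n_2}$ of dimensions $r-\rho_k$. The real tensors whose Fourier slices have their rows in these subspaces form a space of dimension $n_1(rn_3-R)$. With fewer measurements than that, the space contains some $\cE\ne0$ with $\cM(\cE)=0$. Then $\cX_\star+\cE$ has tubal rank at most $r$, and its balanced factorization is an incorrect global minimizer of \eqref{eq:bal}.

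This raises a first question: \emph{can the landscape be benign at a sample size set by the multi-rank, when the multi-rank is unknown?} A second question concerns the measurements. In applications one mostly sees individual entries. Entry sampling violates t-RIP, since it annihilates tensors supported on a missing entry, and it couples all the frequencies. \emph{Does completion from individual entries admit a benign landscape with nearly as few samples as degrees of freedom?}

We answer both questions affirmatively. We replace the squared loss by a norm, which makes the loss gradient bounded. For completion we also give each column of the factors its own weight-decay coefficient, taken from a geometric sequence. At a local minimum, every coefficient well below the top singular value of a Fourier slice of the loss gradient must then be a singular value of that slice. One large singular value thus forces many, and a bounded gradient cannot have many.

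\subsection{Related work}

\noindent{\bf Low-tubal-rank tensor recovery.}
Tensor nuclear norm minimization completes incoherent tensors from random entries \cite{ZA}, with a sample size that can be expressed through the sum of the slice ranks \cite{SNZ}. Alternating minimization from a designed initialization is studied in \cite{LAAW}. The landscape analysis of \cite{ACT} assumes that entire tubes are sampled, which splits the problem into one matrix problem per frequency. That work and \cite{AHLL} are the closest to ours. We know of no earlier global landscape theorem for the t-product under entry sampling, or with a sample size proportional to $R$.

\medskip\noindent{\bf Matrix completion landscapes.}
Least squares with a penalty on large rows is benign for matrix completion \cite{GLM,GJZ}. The bound in \cite{CL} is quadratic in the rank and the condition number. Recent algorithms attain nearly optimal or optimal sample sizes \cite{CLY,Har}; those guarantees concern particular iterations on matrices.

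\medskip\noindent{\bf Overparameterization.}
For the factorized matrix LASSO, the order of the restricted isometry property must in general grow with the width \cite{MZ}; see also the discussion in \cite{Zh}. A classical alternative is to show that a local minimizer is rank deficient and therefore optimal \cite{BM,JBAS}. Counting large singular values of the gradient bounds the rank, as in \cite{Mc} and, for sparse vectors, \cite{Fo}. For tensors, however, counting bounds only the \emph{total} multi-rank. Used alone it would require a width of order $R$, which can be $n_3$ times the tubal rank and can exceed $n_1$ and $n_2$.

\medskip\noindent{\bf Borrowed tools.}
The square-root loss is from \cite{BCW}. Sums of column norms appear in outlier pursuit \cite{XCS}, and the dual of our slice norm is the tensor form of a norm used in \cite{Ch}. Nonuniform weight decay was used in \cite{BLSG} to order the components of linear autoencoders. Our sampling estimate combines covers built from mistake bounds \cite{TZ}, matrix exponentiated updates \cite{TRW,HKS}, and level-set arguments of the kind used for Fourier sampling \cite{HR}.

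\subsection{Main contributions}

\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For entry sampling, we prove the absence of spurious local minima at a sample size within a factor $O(\mu\log^3N)$ of the degrees of freedom (Theorem~\ref{thm:main}). This holds for every multi-rank profile, every choice of nonzero singular values, and every width above $C\mu r\log N$. The objective uses only the observations, the dimensions, the sampling rate and the width.
\item We bound the error of every local minimizer under arbitrary noise or model mismatch, which are left as future work in \cite{AHLL}. We also give a quantitative strict-saddle description of a smoothed objective.
\item For sensing, we obtain a benign landscape at every width $d\ge r$ from $O((n_1+n_2+\log n_3)R)$ Gaussian measurements (Theorem~\ref{thm:sensing}). The isometry assumption does not depend on $d$.
\end{enumerate}

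\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and defines the two objectives. Section~\ref{sec:main} treats completion and then sensing. Section~\ref{sec:concl} discusses limitations.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Notation and the t-product}

Put $n=n_1+n_2$, $n_0=\min\{n_1,n_2\}$ and $N=n_1n_2n_3$. We assume $N\ge3$ and $\cX_\star\neq0$. The letter $C$ denotes absolute constants. The horizontal and lateral slices of a tensor are $\cZ_{i:}=\cZ(i,:,:)$ and $\cZ_{:j}=\cZ(:,j,:)$.

Let $\widehat\cZ^{(k)}$ be the $k$-th frontal slice of the unnormalized Fourier transform along the third mode. The t-product $*$ multiplies corresponding Fourier slices, or equivalently convolves tubes cyclically. The adjoint $\cZ^*$ has slices $\widehat\cZ^{(k)H}$, and $\cI$ is the identity. The Frobenius inner product and the tensor nuclear norm are
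\[
\ip{\cA}{\cB}=\frac1{n_3}\sum_k\operatorname{Re}\tr\bigl(\widehat\cA^{(k)H}\widehat\cB^{(k)}\bigr),\qquad
\|\cZ\|_*=\frac1{n_3}\sum_k\|\widehat\cZ^{(k)}\|_* .
\]
As for matrices, $\|\cZ\|_*$ is the minimum of $\frac12(\|\cF_1\|_F^2+\|\cF_2\|_F^2)$ over all factorizations $\cZ=\cF_1*\cF_2^*$. All Fourier-domain constructions below are made conjugate-symmetrically, so they define real tensors.

Factors $\cU\in\mathbb R^{n_1\times d\times n_3}$ and $\cV\in\mathbb R^{n_2\times d\times n_3}$ of width $d$ are stacked into $\cW\in\mathbb R^{n\times d\times n_3}$. Their error is $\cE=\cU*\cV^*-\cX_\star$.

\subsection{Tensor completion from individual entries}

Let $\widehat\cP^{(k)}$ and $\widehat\cQ^{(k)}$ be the orthogonal projectors onto the ranges of $\widehat\cX_\star^{(k)}$ and $\widehat\cX_\star^{(k)H}$. Write $\cP_\perp=\cI-\cP$ and $\cQ_\perp=\cI-\cQ$.

\begin{definition}
The tensor $\cX_\star$ is \emph{$\mu$-incoherent} if, for each $k$, all diagonal entries of $\widehat\cP^{(k)}$ and $\widehat\cQ^{(k)}$ are at most $\mu\rho_k/n_0$.
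\end{definition}

Standard matrix incoherence of each Fourier slice implies this condition. Taking traces shows that $\mu\ge1$. Every horizontal or lateral slice of $\cP$ and $\cQ$ has Frobenius norm at most
\[
\nu:=\Bigl(\frac{\mu R}{n_0n_3}\Bigr)^{1/2}.
\]

The set $\Omega$ contains each index $(i,j,t)$ independently with probability $p$. The self-adjoint operator $\cM$ multiplies entries in $\Omega$ by $p^{-1/2}$ and sets the others to zero. We observe $\cY=\cM(\cX_\star)+\Xi$, where $\Xi$ is an arbitrary tensor supported on $\Omega$.

Our loss charges each part of the residual to a horizontal or a lateral slice. Let $\hn{\cZ}=\sum_i\|\cZ_{i:}\|_F$ and $\lat{\cZ}=\sum_j\|\cZ_{:j}\|_F$. The \emph{slice norm} and its smoothing at level $\tau\ge0$ are
\begin{align*}
\sn{\cZ}&=\min_{\cZ'+\cZ''=\cZ}\ \hn{\cZ'}+\lat{\cZ''},\\
L_\tau(\cZ)&=\min_{\cZ'+\cZ''=\cZ}\ \sum_i\sqrt{\|\cZ'_{i:}\|_F^2+\tau^2}+\sum_j\sqrt{\|\cZ''_{:j}\|_F^2+\tau^2}.
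\end{align*}
The function $L_\tau$ is convex, and
\begin{equation}\label{eq:basic}
\|\cZ\|_F\le\sn{\cZ}\le\sqrt{n_0}\,\|\cZ\|_F,\qquad \sn{\cZ}\le L_\tau(\cZ)\le\sn{\cZ}+n\tau .
\end{equation}
We study the objective with \emph{graded weight decay}
\begin{equation}\label{eq:obj}
f_\tau(\cW)=L_\tau\bigl(\cM(\cU*\cV^*)-\cY\bigr)+\frac12\sum_{l=1}^d\lambda_l\|\cW_{:l}\|_F^2,\qquad \lambda_l=\lambda N^{l/d}.
\end{equation}

The loss is a weighted least-squares loss with one scale variable per slice. For $w\in(0,\infty)^n$, put
\[
|w|=\sum_{i=1}^nw_i,\qquad w_{ij}=w_i+w_{n_1+j},\qquad J_w(\cZ)=\sum_{i,j,t}\frac{\cZ_{ijt}^2}{w_{ij}} .
\]

\begin{lemma}\label{lem:loss}
For $\tau\ge0$,
\begin{equation}\label{eq:var}
2L_\tau(\cZ)=\inf_{w>0}\Bigl\{J_w(\cZ)+|w|+\tau^2\sum_{i=1}^n w_i^{-1}\Bigr\}.
\end{equation}
For $\tau>0$, the function $L_\tau$ is smooth, its Hessian is at most $1/(2\tau)$ times the identity, and all horizontal and lateral slices of $\nabla L_\tau$ have Frobenius norm at most $1$.
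\end{lemma}

\begin{proof}
Formula \eqref{eq:var} follows from $2\sqrt a=\inf_{w>0}(a/w+w)$ and $\min_{x+y=z}(x^2/a+y^2/b)=z^2/(a+b)$.

Let $\tau>0$. As a function of $w$, the expression in braces has positive definite Hessian and blows up at the boundary of the orthant and at infinity. Its unique minimizer is therefore smooth in $\cZ$, and $(\nabla L_\tau)_{ijt}=\cZ_{ijt}/w_{ij}$. Stationarity in $w_i$ says that the corresponding slice of $\nabla L_\tau$ has squared norm $1-\tau^2/w_i^2$. This gives the slice bound and $w_i\ge\tau$. Freezing $w$ gives a quadratic majorant of $L_\tau$ that touches it at $\cZ$ and has Hessian at most $1/(2\tau)$.
\end{proof}

\subsection{Tensor sensing}

In the sensing model, $\cM$ is a general linear map into $\mathbb R^m$, and $y=\cM(\cX_\star)+\xi$. Here uniform weight decay suffices:
\begin{equation}\label{eq:sqrt}
g(\cW)=\|\cM(\cU*\cV^*)-y\|_2+\frac\lambda2\|\cW\|_F^2 .
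\end{equation}

\begin{definition}
The map $\cM$ has the \emph{$(s,\delta)$ multi-rank RIP} if $\bigl|\|\cM(\cZ)\|_2^2-\|\cZ\|_F^2\bigr|\le\delta\|\cZ\|_F^2$ whenever $\sum_k\rank\widehat\cZ^{(k)}\le s$. Here $s$ is a positive integer.
\end{definition}

\begin{remark}\label{rem:gauss}
A normalized Gaussian map has this property with high probability once $m\ge C_\delta\, s(n+\log n_3)$. There are at most $(n_3+1)^s$ rank profiles. For each profile, the slice-wise SVDs have $O(sn)$ real parameters, so the covering proof of \cite[Theorem~2.3]{CP} applies with nets of size $\exp(C_\delta sn)$. A union bound over profiles gives the claim.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Global Landscape under Entry Sampling}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_1$ with the following property. Let $\cX_\star$ be $\mu$-incoherent, and suppose that the expected number of samples satisfies
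\[
pN\ge C_0\,\mu\max\{n_1,n_2\}\,R\,\log^3N .
\]
Set $\lambda=C_1(p^{-1}\log^3N)^{1/2}$. With probability at least $1-N^{-10}$, the following hold for all widths $d\ge10^4\mu r\log N$ and all $\Xi$ simultaneously.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\Xi=0$, every local minimizer of $f_0$ is a global minimizer and satisfies $\cU*\cV^*=\cX_\star$.
\item Every local minimizer of $f_0$ satisfies $\sn{\cU*\cV^*-\cX_\star}\le8\sn{\Xi}$.
\item For every $\tau>0$, each $\cW$ satisfies at least one of
\begin{gather*}
\|\nabla f_\tau(\cW)\|_F\ge\epsilon_\tau:=\frac{\log N}{3d}\sqrt{\frac{\tau p\lambda^3}{n_3}},\qquad
\lambda_{\min}\bigl(\nabla^2f_\tau(\cW)\bigr)\le-\frac\lambda2,\\
\sn{\cU*\cV^*-\cX_\star}\le8\sn{\Xi}+5n\tau .
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{remark}
The entrywise $\ell_1$ norm is at most $\sqrt{N/n_0}$ times the slice norm. So (ii) and \eqref{eq:basic} give
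\[
\frac1N\sum_{i,j,t}|\cE_{ijt}|\le\frac{8\|\Xi\|_F}{\sqrt N}.
\]
The right side is eight times the root-mean-square perturbation of the observed entries, normalized by the expected sample size. For an approximately low-rank tensor, one takes $\Xi$ to be the sampled approximation error. By (iii), any method that finds an approximate second-order point of $f_\tau$ recovers the target to the stated accuracy, regardless of its initialization.
\end{remark}

The proof has three steps. We first show that sampling preserves the slice norm up to a nuclear-norm error. We then use the graded weights to control the loss gradient at each frequency. Finally, we test stationarity along the components of the factors that lie outside the true subspaces. Throughout this subsection, $\delta=1/32$.

\subsubsection{Isometry in the slice norm}

\begin{lemma}\label{lem:iso}
There is an absolute constant $C_2\ge1$ such that, with $\eta=C_2(p^{-1}\log^3N)^{1/2}$, the following holds with probability at least $1-N^{-10}$. Whenever $\cZ=\cH+\cA*\cQ+\cP*\cB$,
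\begin{equation}\label{eq:iso}
\bigl|\sn{\cM(\cZ)}-\sn{\cZ}\bigr|\le\delta\sn{\cZ}+\eta\bigl(\|\cH\|_*+\nu\hn{\cA}+\nu\lat{\cB}\bigr).
\end{equation}
\end{lemma}

No rank or incoherence condition is placed on $\cH$. The proof rests on a covering estimate. Call a pair $(\cZ,w)$ with $w>0$ \emph{admissible} if $\cZ=\cF_1*\cF_2^*+\cA*\cQ+\cP*\cB$, with factors of any width, and
\begin{equation}\label{eq:adm}
w_i\ge\|(\cF_1)_{i:}\|_F^2+\nu\|\cA_{i:}\|_F,\qquad
w_{n_1+j}\ge\|(\cF_2)_{j:}\|_F^2+\nu\|\cB_{:j}\|_F
\end{equation}
for all $i\le n_1$ and $j\le n_2$. By Cauchy--Schwarz, $|\cZ_{ijt}|\le w_{ij}$. Let $\mathfrak X$ be the set of arrays $x_{ijt}=\cZ_{ijt}/\sqrt{w_{ij}}$ arising from admissible pairs with $|w|=1$. Their entries lie in $[-1,1]$.

\begin{lemma}\label{lem:cover}
For $0<\zeta\le1$, the set $\mathfrak X$ is covered by at most $\exp(C\zeta^{-2}\log^2N)$ balls of radius $5\zeta$ in the entrywise maximum norm.
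\end{lemma}

\begin{proof}
\emph{Rounding the weights.} Put $v_i=\zeta^2\lceil w_i/\zeta^2\rceil$. The nonnegative integers $v_i/\zeta^2-1$ sum to at most $\zeta^{-2}$, so there are at most $(n+1)^{\zeta^{-2}}$ possible vectors $v$. Replacing $w$ by $v$ changes $x_{ijt}$ by at most
\[
w_{ij}\bigl(w_{ij}^{-1/2}-v_{ij}^{-1/2}\bigr)\le\sqrt{v_{ij}}-\sqrt{w_{ij}}\le\sqrt2\,\zeta .
\]
It now suffices, for fixed $v$, to approximate each of the three terms of $\cZ$ within $\zeta\sqrt{v_{ij}}$ at every entry. Each approximation will be determined by $v$ and a short list of updates.

\emph{The terms $\cA*\cQ$ and $\cP*\cB$.} We have $(\cA*\cQ)_{ijt}=\ip{\cA_{i:}}{q_{jt}}$, where $q_{jt}$ is a fixed rearrangement of $\cQ_{:j}$ and has norm at most $\nu$. Start from $\cA'=0$. While some index satisfies $|\ip{\cA_{i:}-\cA'_{i:}}{q_{jt}}|>\zeta\sqrt{v_i}$, add $\pm\zeta\sqrt{v_i}\,\nu^{-2}q_{jt}$ to $\cA'_{i:}$, using the sign of that inner product. The potential
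\[
\sum_i\nu^2\|\cA_{i:}-\cA'_{i:}\|_F^2/v_i
\]
is initially at most $\sum_iw_i^2/v_i\le1$, and each update lowers it by at least $\zeta^2$. So there are at most $\zeta^{-2}$ updates, each chosen from $2N$ possibilities. The term $\cP*\cB$ is handled in the same way.

\emph{The term $\cF_1*\cF_2^*$.} Stack the two factors into $\cF$ and put $\cK=\cF*\cF^*$. For self-adjoint $n\times n\times n_3$ tensors, define $\tr\cK=\ip{\cK}{\cI}$, and apply $\exp$ and $\log$ to each Fourier slice. By \eqref{eq:adm}, $\cK_{ii1}\le v_i$ and $\tr\cK\le1$. In particular, all Fourier eigenvalues of $\cK$ are at most $n_3$. For $\cK'$ with positive definite Fourier slices, Klein's inequality gives
\[
\Phi(\cK'):=\tr(\cK*\log\cK-\cK*\log\cK'-\cK+\cK')\ge0 ,
\]
with the convention $0\log0=0$.

Start from $\cK'=\cI/n$, where $\Phi\le1+\log(nn_3)$. An update replaces $\cK'$ by $\exp(\log\cK'+\cS)$, where the Fourier slices of $\cS$ are Hermitian with norm at most $1$. The Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, together with $e^x\le1+x+x^2$ on $[-1,1]$, shows that the change in $\Phi$ is at most
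\begin{equation}\label{eq:drop}
\ip{\cK'-\cK}{\cS}+\ip{\cK'}{\cS*\cS}.
\end{equation}
Let $\cD_i$ have a single nonzero entry, equal to $1$, at $(i,i,1)$. Write $j'=n_1+j$. Let $\cS_{ijt}$ be the tensor with a single $1$ at $(i,j',t)$, plus its adjoint. Its Fourier slices are $ze_ie_{j'}^T+\bar ze_{j'}e_i^T$ with $|z|=1$. Hence $\cS_{ijt}*\cS_{ijt}=\cD_i+\cD_{j'}$ for every $t$. We use two kinds of update.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\cK'_{ii1}>4v_i$ for some $i\le n$, take $\cS=-\cD_i/2$. Then \eqref{eq:drop} equals $\cK_{ii1}/2-\cK'_{ii1}/4\le-v_i/2\le-\zeta^2/2$.
\item Otherwise, if $|(\cK-\cK')_{ij't}|>\zeta\sqrt{v_{ij}}$ for some index, take $\cS=\pm\zeta\,\cS_{ijt}/(4\sqrt{v_{ij}})$, using the sign of $(\cK-\cK')_{ij't}$. Then \eqref{eq:drop} is at most $-\zeta^2/2+\zeta^2/4$.
\end{enumerate}
The process stops after at most $4\zeta^{-2}(1+\log(nn_3))$ updates, each chosen from $n+2N$ possibilities. At that point the upper right block of $\cK'$ approximates $\cF_1*\cF_2^*$ as required. Multiplying the numbers of choices for $v$ and for the three lists proves the lemma.
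\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
\emph{Level sets.} Let $\chi=\delta/10$ and $\theta_q=(1+\chi)^{-q}$. Let $q_*\le C\log N$ be the first index with $\theta_{q_*}^2\le1/N$. For $1\le q\le q_*$, take the cover of Lemma~\ref{lem:cover} with radius $\chi\theta_q/2$. To each center $x'$ associate the set of indices $e=(i,j,t)$ with $|x'_e|>(1+\chi/2)\theta_q$. This gives a deterministic family $\mathfrak S_q$ with $\log|\mathfrak S_q|\le C\theta_q^{-2}\log^2N$. For every $x\in\mathfrak X$, some $S_q\in\mathfrak S_q$ satisfies
\begin{equation}\label{eq:sandwich}
\{e:|x_e|>\theta_{q-1}\}\subseteq S_q\subseteq\{e:|x_e|>\theta_q\}.
\end{equation}
By Bernstein's inequality, a fixed set $S$ obeys $\bigl||S\cap\Omega|-p|S|\bigr|\le\chi p|S|+Cu$ with probability at least $1-2e^{-u}$. A union bound shows that, with probability at least $1-N^{-10}$,
\begin{equation}\label{eq:count}
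\bigl|p^{-1}|S\cap\Omega|-|S|\bigr|\le\chi|S|+Cp^{-1}\theta_q^{-2}\log^2N\qquad(1\le q\le q_*,\ S\in\mathfrak S_q).
\end{equation}

\emph{Weighted sums of squares.} Work on this event. Given $x\in\mathfrak X$, put
\[
\phi_e=\sum_{q=1}^{q_*}(\theta_q^2-\theta_{q+1}^2)\mathbf 1\{e\in S_q\}.
\]
Telescoping in \eqref{eq:sandwich} gives $(1+\chi)^{-4}x_e^2-1/N\le\phi_e\le x_e^2$. Summing \eqref{eq:count} gives
\[
\Bigl|p^{-1}\sum_{e\in\Omega}\phi_e-\sum_e\phi_e\Bigr|\le\chi\sum_e\phi_e+Cp^{-1}\log^3N .
\]
Since $(1+\chi)^5\le1+\delta$ and $(1-\chi)(1+\chi)^{-4}\ge1-\delta$, the same estimate holds for $x_e^2$, with $\delta$ in place of $\chi$ and a larger $C$. Admissibility is preserved when $\cZ$ and $w$ are multiplied by the same positive number. Therefore every admissible pair satisfies
\begin{equation}\label{eq:weighted}
|J_w(\cM(\cZ))-J_w(\cZ)|\le\delta J_w(\cZ)+\Gamma|w|,\qquad\Gamma=Cp^{-1}\log^3N .
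\end{equation}

\emph{The slice norm.} Put $c=\|\cH\|_*+\nu\hn{\cA}+\nu\lat{\cB}$ and factor $\cH$ optimally. The right sides of \eqref{eq:adm} then form a vector $w^0\ge0$ with sum at most $2c$. Let $\beta=\sqrt{\delta/\Gamma}$. For any $a\in(0,\infty)^n$, the weights $w=w^0+\beta a$ are admissible, and $\beta J_w\le J_a$. Use $w/\beta$ in \eqref{eq:var} with $\tau=0$, and apply \eqref{eq:weighted}:
\begin{align*}
2\sn{\cM(\cZ)}&\le(1+\delta)\bigl(\beta J_w(\cZ)+|w|/\beta\bigr)\le(1+\delta)\bigl(J_a(\cZ)+|a|+2c/\beta\bigr),\\
2(1-\delta)\sn{\cZ}&\le\beta J_w(\cM(\cZ))+|w|/\beta\le J_a(\cM(\cZ))+|a|+2c/\beta .
\end{align*}
Taking the infimum over $a$ in each line proves \eqref{eq:iso} for any $\eta\ge2/\beta$.
\end{proof}

\subsubsection{The spectrum of the loss gradient}

The rest of the argument is deterministic. Assume \eqref{eq:iso}, and choose $C_1=2C_2$ and $C_0=(64C_1)^2$. With $h=d/\log N$, the hypotheses of Theorem~\ref{thm:main} give
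\begin{equation}\label{eq:par}
\lambda=2\eta\ge p^{-1/2},\qquad\lambda\nu\le\tfrac1{64},\qquad h\ge10^4\mu r,\qquad\lambda_l=\lambda e^{l/h}.
\end{equation}
Fix $\tau>0$ and $\cW$, and define
\[
\cG=-\cM\bigl(\nabla L_\tau(\cM(\cE)-\Xi)\bigr),\qquad\gamma_k=\|\widehat\cG^{(k)}\|_{\mathrm{op}}.
\]
Lemma~\ref{lem:loss} implies
\begin{equation}\label{eq:dual}
|\ip{\cG}{\cZ}|\le\sn{\cM(\cZ)}\ \text{ for all }\cZ,\qquad
\gamma_k\le\sqrt{n_3}\,\|\cG\|_F\le\sqrt{n_0n_3/p}\le\lambda_d .
\end{equation}
The $l$-th column of $\nabla f_\tau(\cW)$ is
\begin{equation}\label{eq:grad}
\bigl(\lambda_l\,\cU_{:l}-\cG*\cV_{:l},\ \ \lambda_l\cV_{:l}-\cG^**\cU_{:l}\bigr).
\end{equation}

\begin{lemma}\label{lem:ladder}
Suppose that $\|\nabla f_\tau(\cW)\|_F<\epsilon_\tau$ and $\lambda_{\min}(\nabla^2f_\tau(\cW))>-\lambda/2$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\lambda_l\le\gamma_k/2$, then $\widehat\cG^{(k)}$ has a singular value within $\lambda/(3h)$ of $\lambda_l$.
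\item For all $i$ and $j$, we have $\|(\cP*\cG)_{i:}\|_F\le\frac14$ and $\|(\cG*\cQ)_{:j}\|_F\le\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z\in\mathbb C^n$ be the $l$-th column of $\widehat\cW^{(k)}$. Let $a,b$ be unit left and right singular vectors of $\widehat\cG^{(k)}$ for $\gamma_k$. Define a direction $\cZ=(\cZ_\cU,\cZ_\cV)$ with Fourier slices $(ae_l^T,be_l^T)$ at frequency $k$, their conjugates at the paired frequency, and zero elsewhere. Let $c=1/n_3$ if $k$ is self-conjugate, and $c=2/n_3$ otherwise. Then
\[
\|\cZ\|_F^2=2c,\qquad\ip{\cG}{\cZ_\cU*\cZ_\cV^*}=c\gamma_k,\qquad\|\cZ_\cU*\cV^*+\cU*\cZ_\cV^*\|_F^2\le2c\|z\|_2^2 .
\]
The operator $\cM$ has norm at most $p^{-1/2}$. The chain rule and Lemma~\ref{lem:loss} therefore give
\[
-\frac\lambda2<\frac{D^2f_\tau(\cW)[\cZ,\cZ]}{\|\cZ\|_F^2}\le\frac{\|z\|_2^2}{2\tau p}-\gamma_k+\lambda_l .
\]
Since $\gamma_k-\lambda_l\ge\lambda$, it follows that $\|z\|_2^2\ge\tau p\lambda$. Now \eqref{eq:grad} yields
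\[
\left\|\lambda_lz-\begin{bmatrix}0&\widehat\cG^{(k)}\\ \widehat\cG^{(k)H}&0\end{bmatrix}z\right\|_2\le\sqrt{n_3}\,\epsilon_\tau\le\frac{\lambda}{3h}\|z\|_2 .
\]
So this Hermitian matrix has an eigenvalue within $\lambda/(3h)$ of $\lambda_l$. That eigenvalue is positive, and hence is a singular value of $\widehat\cG^{(k)}$.

(ii) Form $\cH$ by discarding all singular values below $\lambda$ from each Fourier slice of $\cG$. Then $\|\cH\|_*\le\|\cH\|_F^2/\lambda$. By \eqref{eq:dual}, \eqref{eq:iso} and \eqref{eq:basic},
\[
\|\cH\|_F^2=\ip{\cG}{\cH}\le(1+\delta)\sqrt{n_0}\,\|\cH\|_F+\tfrac12\|\cH\|_F^2 .
\]
Thus $\|\cH\|_F^2\le5n_0$.

Suppose that $\gamma_k\ge8\lambda$. Because $\gamma_k\le\lambda_d$, the interval $(\gamma_k/8,\gamma_k/2]$ contains at least $\lfloor h\log4\rfloor\ge h$ of the weights $\lambda_l$. Consecutive terms of $\lambda,\lambda_1,\dots,\lambda_d$ differ by at least $\lambda/h$. Part (i) thus supplies at least $h$ distinct singular values of $\widehat\cG^{(k)}$, each at least $\max\{\lambda,\gamma_k/9\}$. Consequently, at every frequency,
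\[
\gamma_k^2\le64\lambda^2+\frac{81}h\|\widehat\cH^{(k)}\|_F^2 .
\]
Incoherence and \eqref{eq:par} now give
\[
\|(\cP*\cG)_{i:}\|_F^2\le\frac1{n_3}\sum_k\frac{\mu\rho_k}{n_0}\gamma_k^2
\le64\lambda^2\nu^2+\frac{81\mu r}{n_0h}\|\cH\|_F^2\le\frac1{64}+\frac{405}{10^4}<\frac1{16}.
\]
The lateral slices of $\cG*\cQ$ obey the same bound.
\end{proof}

\subsubsection{Proof of the completion theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (iii).} Suppose that the first two alternatives fail, so that Lemma~\ref{lem:ladder} applies. Choose a splitting $\cE=\cE'+\cE''$ with $\hn{\cE'}+\lat{\cE''}=\sn{\cE}$. Consider the direction
\[
\cN=(\cN_\cU,\cN_\cV)=(\cP_\perp*\cU,\ \cQ_\perp*\cV).
\]
Since $\cP_\perp*\cX_\star=\cX_\star*\cQ_\perp=0$, we have $\cN_\cU*\cV^*=\cP_\perp*\cE$ and $\cU*\cN_\cV^*=\cE*\cQ_\perp$. Pairing \eqref{eq:grad} with $\cN$ gives
\begin{equation}\label{eq:master}
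\lambda\|\cN\|_F^2-2\ip{\cG}{\cE}\le\epsilon_\tau\|\cN\|_F+|\ip{\cG}{\cP*\cE+\cE*\cQ}| .
\end{equation}

We first bound the right side. Lemma~\ref{lem:ladder}(ii) gives
\[
|\ip{\cG}{\cP*\cE'}|+|\ip{\cG}{\cE''*\cQ}|\le\tfrac14\hn{\cE'}+\tfrac14\lat{\cE''}.
\]
Left multiplication by $\cP$ contracts each lateral slice, and right multiplication by $\cQ$ contracts each horizontal slice. Hence $\cP*\cE''+\cE'*\cQ$ has slice norm at most $\sn{\cE}$. By \eqref{eq:dual}, \eqref{eq:iso} and $\eta\nu\le\delta$, its inner product with $\cG$ is at most $(1+2\delta)\sn{\cE}$ in absolute value. Therefore
\begin{equation}\label{eq:right}
|\ip{\cG}{\cP*\cE+\cE*\cQ}|\le\bigl(\tfrac54+2\delta\bigr)\sn{\cE}.
\end{equation}

We turn to the left side. Convexity gives $\ip{\nabla L_\tau(\cZ)}{\cZ}\ge L_\tau(\cZ)-L_\tau(0)\ge\sn{\cZ}-n\tau$. Apply this to $\cZ=\cM(\cE)-\Xi$, and use $|\ip{\nabla L_\tau(\cZ)}{\Xi}|\le\sn{\Xi}$. The result is
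\begin{equation}\label{eq:left}
-\ip{\cG}{\cE}\ge\sn{\cM(\cE)}-2\sn{\Xi}-n\tau .
\end{equation}
To bound $\sn{\cM(\cE)}$ from below, write $\cE=\cH+\cE'*\cQ+\cP*\cE''$, where now
\[
\cH=\cN_\cU*\cN_\cV^*+\cP*\cE'*\cQ_\perp+\cP_\perp*\cE''*\cQ .
\]
The contribution of the $i$-th horizontal slice of $\cE'$ to $\cP*\cE'$ has rank at most one at each frequency. By Cauchy--Schwarz over the frequencies, its nuclear norm is at most $\nu\|\cE'_{i:}\|_F$. Thus $\|\cP*\cE'\|_*\le\nu\hn{\cE'}$, and likewise $\|\cE''*\cQ\|_*\le\nu\lat{\cE''}$. It follows that $\|\cH\|_*\le\frac12\|\cN\|_F^2+\nu\sn{\cE}$, and \eqref{eq:iso} gives
\begin{equation}\label{eq:lower}
\sn{\cM(\cE)}\ge(1-3\delta)\sn{\cE}-\tfrac\lambda4\|\cN\|_F^2 .
\end{equation}

Insert \eqref{eq:right}--\eqref{eq:lower} into \eqref{eq:master}. Since $\frac34-8\delta=\frac12$,
\[
\tfrac12\sn{\cE}\le4\sn{\Xi}+2n\tau+\epsilon_\tau\|\cN\|_F-\tfrac\lambda2\|\cN\|_F^2\le4\sn{\Xi}+2n\tau+\frac{\epsilon_\tau^2}{2\lambda}.
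\]
Finally, $\lambda^2\le\nu^{-2}\le n_0n_3$, so $\epsilon_\tau^2/(2\lambda)=\tau p\lambda^2/(18h^2n_3)\le n\tau/2$. This is the third alternative.

\emph{Part (ii).} Suppose that $\overline\cW$ minimizes $f_0$ on a closed ball centered at $\overline\cW$. Let $\cW_\tau$ minimize $f_\tau(\cW)+\|\cW-\overline\cW\|_F^4$ on that ball. By \eqref{eq:basic}, $\|\cW_\tau-\overline\cW\|_F^4\le n\tau$. For small $\tau$ the point $\cW_\tau$ is interior, and so
\[
\|\nabla f_\tau(\cW_\tau)\|_F\le4(n\tau)^{3/4},\qquad\lambda_{\min}\bigl(\nabla^2f_\tau(\cW_\tau)\bigr)\ge-12(n\tau)^{1/2}.
\]
As $\epsilon_\tau$ is proportional to $\tau^{1/2}$, the first two alternatives in (iii) fail for small $\tau$. Letting $\tau\to0$ in the third proves (ii).

\emph{Part (i).} By (ii), a local minimizer satisfies $\cU*\cV^*=\cX_\star$. We show that its objective value depends only on $\cX_\star$. Fix a frequency, let $U,V$ be the factor slices there, and put
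\[
A=U^HU,\qquad B=V^HV,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).
\]
The substitution $(U,V)\mapsto(UT,VT^{-H})$ preserves the product. So $T=I$ locally minimizes $\tr(\Lambda T^HAT)+\tr(\Lambda T^{-1}BT^{-H})$, where $T$ is real at a self-conjugate frequency. Stationarity gives $\Lambda A=B\Lambda$, and taking adjoints gives $A\Lambda=\Lambda B$. The weights are positive and distinct, so $A=B$ is diagonal. Its nonzero entries are then the nonzero singular values of $UV^H$.

A rotation of columns $l<l'$ through an angle $\theta$ changes the trace expression by $2\sin^2\theta\,(\lambda_{l'}-\lambda_l)(A_{ll}-A_{l'l'})$. The diagonal of $A$ is therefore nonincreasing. Hence every local minimizer has the value
\[
\frac1{n_3}\sum_k\sum_{l\le\rho_k}\lambda_l\,\sigma_l\bigl(\widehat\cX_\star^{(k)}\bigr).
\]
The coercive function $f_0$ attains its minimum, so this value is the global minimum.
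\end{proof}

\subsection{Sensing at Every Width}

Under a restricted isometry condition, the width can be lowered to the exact tubal rank, and the weights need not be graded.

\begin{theorem}\label{thm:sensing}
Let $\cM$ have the $(s,\delta)$ multi-rank RIP with $\delta<1/5$ and $s\ge200R/(1-5\delta)^2$. Set $\lambda=\sqrt{2n_3/s}$. Then, for every width $d\ge r$, every local minimizer of \eqref{eq:sqrt} satisfies
\[
\|\cU*\cV^*-\cX_\star\|_F\le\frac{16}{1-5\delta}\|\xi\|_2 .
\]
If $\xi=0$, every local minimizer is global and recovers $\cX_\star$.
\end{theorem}

By Remark~\ref{rem:gauss}, $O((n+\log n_3)R)$ Gaussian measurements suffice. In the motivating example this is $O(b^3)$, the order of the degrees of freedom.

We need one known estimate. Call $\cW$ balanced if $\cU^**\cU=\cV^**\cV$. Let $\cW$ be balanced, and let $\cW_\star$ be a balanced width-$d$ factorization of $\cX_\star$ nearest to $\cW$. Then $\cD=(\cD_\cU,\cD_\cV)=\cW-\cW_\star$ satisfies
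\begin{equation}\label{eq:proc}
4\|\cD_\cU*\cD_\cV^*\|_F^2\le\|\cD*\cD^*\|_F^2\le2\|\cW*\cW^*-\cW_\star*\cW_\star^*\|_F^2\le8\|\cE\|_F^2 .
\end{equation}
These inequalities are proved in \cite[Section~3.1]{AHLL}, following \cite{GJZ}, by slice-wise identities that hold for any number of columns. The second step below uses the test direction of those papers.

\begin{proof}[Proof of Theorem~\ref{thm:sensing}]
Let $\cW$ be a local minimizer, and put $z=\cM(\cE)-\xi$.

\emph{Stationarity bounds the total multi-rank.} The first-order condition provides a subgradient $q$ of $\|\cdot\|_2$ at $z$ such that $\cG=-\cM^*(q)$ satisfies
\[
\cG*\cV=\lambda\,\cU,\qquad\cG^**\cU=\lambda\cV .
\]
Hence $\lambda\,\cU^**\cU=\cU^**\cG*\cV=\lambda\cV^**\cV$, so $\cW$ is balanced. Moreover, $\lambda$ is a singular value of $\widehat\cG^{(k)}$ with multiplicity at least $\rank\widehat\cV^{(k)}$.

Suppose that $\sum_k\rank\widehat\cV^{(k)}>0.6s$. Since $s\ge200$, we can select $s'\in(0.6s,s]$ singular pairs with singular value $\lambda$, orthonormal within each frequency and closed under conjugation. Let $\cH$ be the real tensor formed from their outer products. It has total multi-rank $s'$, and $\|q\|_2\le1$, so
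\[
\lambda s'/n_3=\ip{\cG}{\cH}\le\|\cM(\cH)\|_2\le\sqrt{1.2\,s'/n_3}.
\]
This gives $s'\le1.2n_3/\lambda^2=0.6s$, a contradiction.

Choose $\cW_\star$ and $\cD$ as in \eqref{eq:proc}, and put $\cF=\cD_\cU*\cD_\cV^*$. Both $\cE$ and $\cF$ have total multi-rank at most $0.6s+R\le s$, so the isometry bound applies to them. If $z=0$, it gives $\|\cE\|_F\le\|\xi\|_2/\sqrt{1-\delta}$, which implies the claimed bound.

\emph{The second-order condition.} Let $z\ne0$, and put $\beta=\lambda\|z\|_2$. We have $\|z'\|_2\le(\|z'\|_2^2+\|z\|_2^2)/(2\|z\|_2)$ for all $z'$, with equality at $z'=z$. So $\cW$ also locally minimizes
\[
\tilde g=\tfrac12\|\cM(\cU*\cV^*)-y\|_2^2+\tfrac\beta2\|\cW\|_F^2 ,
\]
with $\beta$ held fixed. The first and second derivatives of $\cU*\cV^*$ along $\cD$ are $\cE+\cF$ and $2\cF$. Expanding,
\begin{align*}
0&\le D^2\tilde g[\cD,\cD]-4D\tilde g[\cD]\\
&=\|\cM(\cF)\|_2^2-3\|\cM(\cE)\|_2^2+\ip{\xi}{\cM(4\cE+2\cF)}+\beta\bigl(2\|\cW_\star\|_F^2-2\|\cW\|_F^2-\|\cD\|_F^2\bigr).
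\end{align*}
The nuclear norm has a subgradient at $\cX_\star$ of Frobenius norm $\sqrt{R/n_3}$. Since both factorizations are balanced,
\[
\|\cW_\star\|_F^2-\|\cW\|_F^2=2\bigl(\|\cX_\star\|_*-\|\cU*\cV^*\|_*\bigr)\le2\sqrt{R/n_3}\,\|\cE\|_F .
\]
We also have $\|\cF\|_F^2\le2\|\cE\|_F^2$ by \eqref{eq:proc}, $\sqrt{1+\delta}\le1.1$, and $\lambda\sqrt{R/n_3}\le(1-5\delta)/10$. Therefore
\[
(1-5\delta)\|\cE\|_F^2\le7.6\|\xi\|_2\|\cE\|_F+0.4(1-5\delta)\bigl(1.1\|\cE\|_F+\|\xi\|_2\bigr)\|\cE\|_F ,
\]
which yields the error bound.

If $\xi=0$, every local minimizer is a balanced factorization of $\cX_\star$ and has value $\lambda\|\cX_\star\|_*$. As $g$ attains its minimum, all local minimizers are global.
\end{proof}

\section{Conclusion}\label{sec:concl}

For suitable factorized objectives, the sum of the Fourier-slice ranks determines how many measurements make the landscape benign. This holds up to logarithms and incoherence for entry sampling, and up to constants for Gaussian sensing when $\log n_3\lesssim n_1+n_2$. Neither result depends on the condition number or needs the multi-rank as an input.

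The theorems concern the objectives \eqref{eq:obj} and \eqref{eq:sqrt}. The motivating example shows that some change to \eqref{eq:bal} is necessary, but we have not shown that the slice norm or the grading is. The constants are large and unoptimized, and we report no numerical experiments. The noise bounds are worst-case and do not capture the averaging of independent errors. It remains open whether completion at this sample size is possible at width exactly $r$, and how far the factor $\log^3N$ can be reduced.

\end{document}
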